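# Load Parities and the Complexity of Nash Equilibrium in the Multi-Carrier CDMA Power Control Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bits-per-joule power control game of Meshkati, Chiang, Schwartz, Poor and Mandayam, with $K$ users, $D$ carriers, matched filter receivers and no transmit power limit. It concerns the pure Nash equilibria in which each user occupies one carrier; for almost all channel gains there are no others. The known existence criterion involves $D^K$ candidate assignments. It is shown here that the carrier loads at equilibrium are determined by their parities and can be recovered from them in polynomial time. Hence there are at most $2^{D-1}$ equilibrium load vectors, whatever the number of users, and existence can be decided in $O(2^DK^3D^2)$ operations. The count is tight up to a factor $O(\sqrt D)$. The base 2 in the running time is optimal under the strong exponential time hypothesis. Deciding existence is polynomial if the processing gain is at most the target SIR, and NP-complete otherwise. With a power limit it is NP-hard for four carriers. Finally, best-response iteration is shown to cycle on an open set of channels that have an equilibrium.

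## I. Introduction

A terminal in the uplink of a code division multiple access (CDMA) system pays for reliability with battery energy, and its transmission raises the cost of reliability for all other terminals. This conflict was modeled in [1], [2] as a non-cooperative game in which utility is the number of bits delivered per joule. On a single carrier the game has a unique Nash equilibrium, at which all users aim for the same signal to interference plus noise ratio (SIR), $\gamma^*$.

Meshkati, Chiang, Schwartz, Poor and Mandayam [3] extended the game to $K$ users and $D$ carriers with processing gain $N$; see also the journal version [4] and the survey [5]. In that game an equilibrium need not exist or be unique. For $N>(K-1)\gamma^*$ and a non-binding power limit, Proposition 2 of [3] and its converse reduce existence to testing $D^K$ assignments of users to carriers. Later work has studied hierarchical versions of the game [6], [7], as well as related channel selection games in which an equilibrium always exists [8], [9]. For the original game, the best exact method we know is the one used for anonymous games [10]: list up to $\binom{K+D-1}{D-1}$ vectors of carrier loads and solve a matching problem for each. The exponent of $K$ then grows with $D$.

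Several questions remain. How many load vectors can actually occur at equilibrium? How quickly can existence be decided? Does best-response iteration find an equilibrium whenever there is one?

We answer them for matched filters and unlimited power, and for equilibria with one carrier per user, as in [3]. Our main result is Proposition 2. For every $K$, $D$ and $N$, it replaces the candidate lists above by a list of at most $2^{D-1}$ load vectors, each computable in polynomial time. The base 2 is optimal for the length of the list. Under the strong exponential time hypothesis (SETH), it is also optimal for any algorithm that decides existence.

Section II recalls the game and its equilibrium conditions. The main result is proved in Section III and the matching lower bounds in Section IV. Section V examines the roles of the processing gain and the power limit. Section VI gives a counterexample to the convergence of best-response iteration, and Section VII concludes.

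## II. Background

Let $h_{k\ell}>0$ and $p_{k\ell}\ge0$ be the path gain and transmit power of user $k$ on carrier $\ell$, and let $\sigma^2>0$ be the noise power. Powers are unbounded, except in the part of Section V that treats power limits. Following [3], the effective channel gain and the utility (up to a constant factor) are

$$
\hat h_{k\ell}=\frac{h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}},
\qquad
u_k=\frac{\sum_\ell f(\hat h_{k\ell}p_{k\ell})}{\sum_\ell p_{k\ell}} . \tag{1}
$$

A silent user has utility zero. We call the denominator of $\hat h_{k\ell}$ the interference seen by user $k$ on carrier $\ell$. The efficiency function $f$ is sigmoidal. We use only that $f\geq 0$, that $f(0)=0$, and that $f(\gamma)/\gamma$ increases strictly on $(0,\gamma^*]$ and decreases strictly afterwards. All equilibria are in pure strategies.

Since $f(\gamma)\le\gamma f(\gamma^*)/\gamma^*$, we have $u_k\le \max_\ell\hat h_{k\ell}\,f(\gamma^*)/\gamma^*$. Equality holds exactly when user $k$ is active on a nonempty set of carriers of largest effective gain, with SIR $\gamma^*$ on each. This is Proposition 1 of [3], with ties included. An equilibrium is called *single-carrier* if every user is active on exactly one carrier.

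Define

$$
\beta=\frac{\gamma^*}{N},\qquad \rho=1+\beta,\qquad C=\min\{K,\lceil1/\beta\rceil\},
$$

and

$$
\Theta_n=\frac1{1-(n-1)\beta},\qquad 0\le n\le C .
$$

In particular $\Theta_0=1/\rho$ and $\Theta_1=1$.

For $\mathbf m\in\{0,\dots,C\}^D$, the *score* of carrier $\ell$ for user $k$ is $s_{k\ell}(\mathbf m)=h_{k\ell}/\Theta_{m_\ell}$. Carrier $\ell$ is *admissible* for $k$ at $\mathbf m$ if

$$
\rho\, s_{k\ell}(\mathbf m)\ge s_{ki}(\mathbf m)\quad\text{for all } i. \tag{2}
$$

An *assignment* $x$ gives each user $k$ one carrier $x_k$. Its *load vector* $\mathbf n$ counts the users on each carrier. The assignment is *stable* if all loads are at most $C$ and every $x_k$ is admissible for $k$ at $\mathbf n$. It is *strictly stable* if, in addition, all these inequalities (2) are strict.

Finally, the gains are *regular* if $h_{k\ell}/\Theta_n\ne h_{ki}/\Theta_{n'}$ for all $k$, all $\ell\ne i$ and all $1\le n,n'\le C$. Gains with a joint density are regular with probability one.

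The next statement is Proposition 2 of [3] and its converse, written so as to cover ties and all values of $N$.

**Proposition 1**: The single-carrier equilibria correspond one-to-one to the stable assignments, with user $k$ transmitting on $\ell=x_k$ at power $\gamma^*\sigma^2\Theta_{n_\ell}/h_{k\ell}$. If the gains are regular, every equilibrium is single-carrier.

*Proof*: Suppose $n\ge1$ users are active on a carrier, each with SIR $\gamma^*$. Their received powers satisfy $(1+\beta)q_k=\gamma^*\sigma^2+\beta\sum_jq_j$, so they are all equal. A positive solution exists exactly when $(n-1)\beta<1$, and it is $q_k=\gamma^*\sigma^2\Theta_n$.

An active user then sees interference $\sigma^2\Theta_n$. Any other user sees $\sigma^2(1+n\beta\Theta_n)=\sigma^2\rho\Theta_n$, and this formula also holds for $n=0$. Thus (2) says precisely that the user's own carrier has the largest effective gain.

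A user active on two carriers at equilibrium must have equal scores on them, which regularity excludes. $\Box$

From now on, the *existence problem* is to decide whether a single-carrier equilibrium exists. In complexity statements, $\beta$ and the gains are rational numbers written in binary.

## III. Existence of Nash Equilibrium

For $0\le n<C$ we have

$$
\frac{\Theta_{n+1}}{\Theta_n}=1+\frac{\beta}{1-n\beta}\ge\rho , \tag{3}
$$

with equality only at $n=0$. Consequently,

$$
\Theta_{n'}>\rho^2\Theta_n\quad\text{whenever } n+2\le n'\le C. \tag{4}
$$

Condition (2) lets a user tolerate a factor $\rho$ in either direction between two carriers. By (4), two extra users on a carrier outweigh this whole range. This suggests searching through the loads in steps of two.

A *matching at* $\mathbf m$ assigns some of the users to carriers that are admissible for them at $\mathbf m$, with at most $m_\ell$ users on carrier $\ell$. Carrier $\ell$ is *full* if it receives exactly $m_\ell$ users. Given a parity vector $\mathbf b\in\{0,1\}^D$, consider the following procedure.

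1. For each $\ell$, let $m_\ell$ be the largest integer at most $C$ with $m_\ell\equiv b_\ell \pmod 2$.
2. Find a matching at $\mathbf m$ that assigns as many users as possible.
3. If all carriers are full, stop. Return the matching if it assigns every user, and report failure otherwise.
4. Subtract 2 from $m_\ell$ for every carrier that is not full. If some $m_\ell$ becomes negative, report failure. Otherwise return to step 2.

Lowering the prices of items in insufficient demand is the principle of descending multi-item auctions [11], the counterparts of the ascending auction of [12]. Here $m_\ell$ serves as both price and supply, and a user need not occupy its highest-scoring carrier. Fixing the parities is what makes the auction exact in spite of this slack.

**Proposition 2**: Let $K$, $D$, $N$ and the positive gains be arbitrary, and let there be no power limit.

(a) If some stable assignment has load vector $\mathbf n\equiv\mathbf b\pmod2$, the procedure returns a stable assignment with load vector exactly $\mathbf n$. If there is no such assignment, it reports failure. It uses $O(K^3D^2)$ arithmetic operations.

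(b) Two single-carrier equilibria whose loads have the same parities have the same loads. At most $2^{D-1}$ load vectors occur at single-carrier equilibria.

(c) All these load vectors, with an equilibrium for each, can be listed in $O(2^DK^3D^2)$ operations. In particular, the existence problem can be solved within this bound.

*Proof*: A returned matching assigns every user admissibly at $\mathbf m$ and has load vector $\mathbf m\equiv\mathbf b$. It is therefore stable.

Each round except the last lowers $\sum_\ell m_\ell$ by at least 2, so there are at most $KD/2+1$ rounds. In each round the admissible pairs are found in $O(KD)$ operations. A maximum matching is found with $O(K)$ augmenting path searches, each costing $O(KD)$. This gives the operation count in (a).

Now let $x$ be stable with load vector $\mathbf n\equiv\mathbf b$. We claim that

$$
m_\ell\ge n_\ell\quad\text{for all }\ell \tag{5}
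$$

throughout the procedure. This holds after step 1. Suppose it holds at the start of a round, and put

$$
T=\{\ell: m_\ell=n_\ell\},\qquad U=\{k:x_k\in T\}.
$$

By parity, $m_i\ge n_i+2$ for every $i\notin T$.

Take $k\in U$ and write $\ell=x_k$. Passing from $\mathbf n$ to $\mathbf m$ leaves the score of $\ell$ unchanged and increases no other score. Hence $\ell$ is admissible for $k$ at $\mathbf m$. For $i\notin T$, inequality (4) and the stability of $x$ give

$$
\rho\, s_{ki}(\mathbf m)<\rho^{-1}s_{ki}(\mathbf n)\le s_{k\ell}(\mathbf n)=s_{k\ell}(\mathbf m). \tag{6}
$$

Hence no carrier outside $T$ is admissible for $k$ at $\mathbf m$.

Let $M$ be the matching found in step 2. Delete from $M$ all pairs whose carrier lies in $T$. By (6), every user in $U$ is now unassigned. Add the pairs $(k,x_k)$ for $k\in U$. The result is a matching at $\mathbf m$ that agrees with $M$ outside $T$ and fills every carrier in $T$. Since $M$ is maximum, it must already have filled every carrier in $T$. Step 4 therefore lowers only coordinates outside $T$, and (5) is preserved.

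By (5), no coordinate becomes negative, so the procedure stops in step 3. All carriers are then full, which gives

$$
K\ge\sum_\ell m_\ell\ge\sum_\ell n_\ell=K .
$$

Thus $\mathbf m=\mathbf n$ and every user is assigned. This proves (a).

The procedure makes no use of $x$. A single run therefore ends at the load vector of every stable assignment with parities $\mathbf b$, so these load vectors coincide. Only the $2^{D-1}$ vectors $\mathbf b$ with $\sum_\ell b_\ell\equiv K \pmod 2$ can occur, which proves (b). Running the procedure on each of them proves (c). $\Box$

For example, take $K=100$, $D=8$ and $N>99\gamma^*$. There are $8^{100}$ assignments and about $2.6\times10^{10}$ load vectors, whereas Proposition 2 needs 128 runs of the procedure. The users need not disclose their gains: the base station can broadcast $\mathbf m$, and each user can reply with its admissible carriers.

The list also describes all single-carrier equilibria, since those with load vector $\mathbf n$ are the matchings at $\mathbf n$ that assign every user. The one with the largest total utility is found by solving a weighted matching problem for each listed $\mathbf n$. Uniqueness is decided by checking that the list has one entry and that deleting any pair of the returned matching leaves no matching of all users. Both tasks take $2^D\,\mathrm{poly}(K,D)$ operations.

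## IV. Optimality of the Bounds

It is convenient to allow zero gains in our constructions, provided that each user has some positive gain. The definition of stability still applies, and a carrier with zero gain is never admissible. Zeros and ties can be removed afterwards.

**Proposition 3**: Given rational $\beta$ and nonnegative rational gains as above, one can compute in polynomial time positive regular gains for which every strictly stable assignment remains strictly stable and no new assignment becomes stable.

*Proof*: Consider the polynomially many numbers $\rho h_{k\ell}/\Theta_n-h_{ki}/\Theta_{n'}$ with $0\le n,n'\le C$. Let $\mu$ be the least nonzero absolute value among them. Since $1/\Theta_n\le\rho$, adding an increment from $(0,\mu/\rho^2)$ to each gain changes each of these numbers by less than $\mu$. All strict inequalities in (2), and all violations of (2), are therefore preserved.

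Choose the increments one at a time from $DC^2+1$ equally spaced points of this interval. At each choice, regularity with respect to the gains already chosen excludes at most $(D-1)C^2$ values. $\Box$

In the reductions for Propositions 4 and 5, yes-instances have a strictly stable assignment and no-instances have no stable assignment. By Propositions 1 and 3, those hardness results therefore hold for positive regular gains, where they concern the existence of any pure equilibrium.

SETH [13] asserts that for every $\varepsilon<1$ there is an $\omega$ such that $\omega$-SAT on $d$ variables cannot be solved in time $O(2^{\varepsilon d})$. The Hitting Set problem asks whether some set of at most $t$ elements meets each of the given sets $F_1,\dots,F_r\subseteq\{1,\dots,d\}$. We use the following theorem of Cygan et al. [14]: under SETH, for every $\varepsilon<1$ there is an $\omega$ such that Hitting Set with sets of size at most $\omega$ cannot be solved in time $O(2^{\varepsilon d})$.

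**Proposition 4**: The following hold without a power limit, even for regular gains and $N>(K-1)\gamma^*$.

(a) Under SETH, there is no $\varepsilon<1$ for which the existence problem, with $\beta$ part of the input, can be solved in time $2^{\varepsilon D}$ times a polynomial in the input length.

(b) For every $D\ge3$ there are $K$, $\beta$ and a nonempty open set of gains for which at least $\binom{D-2}{\lfloor (D-2)/2\rfloor}$ load vectors occur at equilibrium.

*Proof*: Take a Hitting Set instance with $r\ge1$ distinct nonempty sets and $1\le t\le d$. Put

$$
L=r+t,\qquad Q=r+d(L+1).
$$

Choose $K\ge Q(Q+1)$ of polynomial size, and set $W=K-Q$ and $\beta=1/K$. Then $N=K\gamma^*$, $C=K$ and $\Theta_n=K/(K+1-n)$. For a fixed rational $\gamma^*$, we can choose $K$ so that $N$ is an integer.

There are $D=d+2$ carriers, numbered $0,1,\dots,d+1$. Let $g=1+\beta/2$. The users are as follows, with all unlisted gains equal to zero.

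- There are $W$ *fixed users*, with gain 1 on carrier $d+1$.
- For each $i\in\{1,\dots,d\}$ there are $L+1$ *element users*, with gain 1 on carrier $0$ and gain $g$ on carrier $i$.
- For each $F_j$ there is one *set user*, with gain 1 on every carrier in $F_j$ and gain $\Theta_W/\Theta_L$ on carrier $d+1$.

Suppose first that a hitting set of size at most $t$ exists, and enlarge it to a set $X$ of size $t$. Put the fixed users on carrier $d+1$ and the user of $F_j$ on a carrier in $X\cap F_j$. Let $c_i$ be the number of set users placed on $i$. For each $i\in X$, put $c_i+1\le L+1$ of its element users on carrier $0$. Put every remaining element user on its own carrier $i$. The loads are

$$
n_0=L,\qquad n_{d+1}=W,\qquad
n_i=\begin{cases}L,& i\in X,\\ L+1,& i\in\{1,\dots,d\}\setminus X.\end{cases} \tag{7}
$$

Each set user has score $1/\Theta_L$, which is its largest score. For $i\in X$, the two positive scores of an element user have ratio $g<\rho$, so (2) is strict on either carrier. For $i\notin X$, we use $K\ge3L$ to get

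$$
\frac{\Theta_{L+1}}{\Theta_L}=1+\frac1{K-L}\le1+\frac{3\beta}2<\rho g ,
$$

so (2) is strict on carrier $i$. The assignment is strictly stable.

Conversely, take a stable assignment with load vector $\mathbf n$. The fixed users are on carrier $d+1$, so every other load is at most $Q$. Suppose a set user were also on carrier $d+1$. Its score there would be at most $\Theta_W/\Theta_{W+1}=Q/(Q+1)$. Its score on a carrier of its set is at least $1/\Theta_Q$, and

$$
\frac1{\rho\,\Theta_Q}=1-\frac Q{K+1}>\frac Q{Q+1}.
$$

This violates (2). Hence $n_{d+1}=W$.

The user of $F_j$ therefore occupies some $i\in F_j$. Comparison with carrier $d+1$ gives $\Theta_{n_i}\le\rho\Theta_L$, and so $n_i\le L$ by (3). It follows that

$$
X=\{i\in\{1,\dots,d\}:n_i\le L\}
$$

is a hitting set. It remains to bound its size.

Pick $i\in X$. At least one of its $L+1$ element users is on carrier $0$. For that user, (2) gives $\Theta_{n_0}\le\rho\Theta_{n_i}/g<\rho\Theta_L$, so $n_0\le L$.

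Next, suppose $n_i\ge L+2$ for some $i\in\{1,\dots,d\}$. There are only $r$ set users, so carrier $i$ holds an element user. By (4), $\rho g/\Theta_{n_i}<1/\Theta_L\le1/\Theta_{n_0}$, which violates (2). Thus $n_i\le L+1$ for all such $i$, and

$$
|X|\le\sum_{i=1}^d(L+1-n_i)=d(L+1)-(Q-n_0)=n_0-r\le t .
$$

The reduction is therefore correct. If the sets have size at most $\omega$, the game has size polynomial in $d$, also after applying Proposition 3. An algorithm as in (a) would then solve Hitting Set in time $O(2^{(1+\varepsilon)d/2})$ for every fixed $\omega$. By [14], this contradicts SETH.

For (b), take $r=1$, $F_1=\{1,\dots,d\}$ and $t=\lceil d/2\rceil$. Each $t$-element set $X$ gives a strictly stable assignment, and the load vectors (7) are distinct. Apply Proposition 3. Strict stability and regularity persist in a neighborhood of the resulting gains. $\Box$

The binomial coefficient in (b) has order $2^D/\sqrt D$. The bound $2^{D-1}$ is thus tight up to a factor $O(\sqrt D)$.

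## V. Effects of the Processing Gain and the Power Limit

In Proposition 4 the processing gain grows with the instance. We now show that hardness begins as soon as two users can share a carrier.

**Proposition 5**: Fix a rational $\beta=\gamma^*/N$, and let there be no power limit. If $N\le\gamma^*$, the existence problem is solvable in polynomial time. If $N>\gamma^*$, it is NP-complete, even for regular gains.

*Proof*: Let $\beta\ge1$, so that $C=1$. For a user on carrier $\ell$, condition (2) requires $\rho h_{k\ell}\ge h_{ki}$ if $i$ is occupied and $h_{k\ell}\ge h_{ki}$ if $i$ is empty. A stable assignment therefore matches the users to distinct carriers using only pairs with $\rho h_{k\ell}\ge\max_ih_{ki}$.

Conversely, given such a matching, repeatedly move a user to an empty carrier on which it has a strictly larger gain. The new pair still satisfies the same inequality. After at most $KD$ moves the assignment is stable. One bipartite matching computation thus decides existence.

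Now let $\beta<1$. A stable assignment is a certificate, so the problem is in NP. We reduce from 3-SAT [15]. Put $g_1=1+\beta^2/2$ and $g_2=1+\beta^2$. Since $\rho g_2/\Theta_2=1-\beta^4$,

$$
1<g_1<g_2<\rho,\qquad \rho g_2<\Theta_2. \tag{8}
$$

Build the following game, with all unlisted gains equal to zero.

- Each variable $v$ has carriers $w_v$, $y_v$ and $y_{\bar v}$. Each literal $\lambda\in\{v,\bar v\}$ has a *literal user*, with gain $g_2$ on $w_v$ and $g_1$ on $y_\lambda$.
- Each clause $c$ has carriers $z_c$, $e_c$ and $e'_c$, and a fixed user with gain 1 on $z_c$. Each of its three literals $\lambda$ has a *clause user*, with gain $\Theta_2$ on $z_c$, gain $g_2$ on $e_c$ and $e_c'$, and gain $g_1$ on $y_\lambda$.

Suppose the formula has a satisfying truth assignment. For each variable $v$, put the user of the true literal $\lambda$ on $y_\lambda$ and the other literal user on $w_v$. For each clause $c$, put the fixed user and one clause user with a true literal on $z_c$. Put the other two clause users on $e_c$ and $e'_c$, one on each.

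A clause user on $z_c$ or a literal user on $y_\lambda$ has score at least 1, and its other scores are at most $g_2<\rho$. A user on $w_v$, $e_c$ or $e'_c$ has score $g_2$, and its other scores are at most $\rho g_1<\rho g_2$. The assignment is strictly stable.

Conversely, take a stable assignment and a clause $c$. If $z_c$ held only its fixed user, a clause user of $c$ would have score $\Theta_2$ there and at most $g_2$ on its own carrier. By (8), this violates (2). Hence some clause user, with literal $\lambda$, is on $z_c$, and its score is at most 1.

If any of $e_c$, $e'_c$, $y_\lambda$ were empty, this user would have score at least $\rho g_1>\rho$ there. So all three are occupied. In particular, the other two clause users of $c$ are on $e_c$ and $e'_c$. This holds for every clause, so no clause user is on any carrier $y_\lambda$.

An occupied carrier $y_\lambda$ therefore holds just the literal user of $\lambda$. Since $g_2>g_1$, condition (2) forces the corresponding $w_v$ to be occupied, necessarily by the literal user of $\bar\lambda$. Then $y_{\bar\lambda}$ is empty. The literals with occupied carriers are thus consistent, and every clause contains one of them. The formula is satisfiable, and Proposition 3 completes the reduction. $\Box$

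We turn to a finite limit $p_{k\ell}\le P_{max}$. The maximum of $f(\hat hp)/p$ over $0<p\le P_{max}$ is strictly increasing in $\hat h$ and is attained only at $p=\min\{\gamma^*/\hat h,P_{max}\}$. The utility (1) is a weighted average of such ratios. Best responses are therefore the nonzero strategies that use only carriers of largest effective gain, each at this power.

It follows that the single-carrier equilibria at which all users reach $\gamma^*$ are the stable assignments whose powers obey the limit. Proposition 2 finds these as well: for each listed load vector, delete the pairs that need too much power and solve the matching problem again. Once users may fall short of $\gamma^*$, no comparable algorithm exists unless P = NP.

**Proposition 6**: Fix a rational $\gamma^*$ and an integer $N>\gamma^*$. With a finite power limit, deciding whether an equilibrium exists is NP-hard for $D=4$.

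*Proof*: We reduce from Partition [15]: given positive integers $a_1,\dots,a_r$ with even sum $2B$, decide whether some of them sum to $B$. Set $\sigma^2=P_{max}=1$ and

$$
\eta=\frac{\beta^2}{2B},\qquad H=2\gamma^*\Theta_2,\qquad \kappa=\Theta_2\bigl(1+\eta(B+\tfrac12)\bigr).
$$

For each $j$, a *weak user* has gain $N\eta a_j$ on carriers 1 and 2. For $\ell=1,2$, a fixed user has gain $H$ on carrier $\ell$, and a *test user* has gain $\kappa H$ on carrier $\ell$ and gain $H$ on carrier $\ell+2$.

Let $h_{min}$ and $h_{max}$ be the smallest and largest of these gains, and set all other gains to $h_{min}/(2+Kh_{max})$. Interference never exceeds $1+Kh_{max}$, so no best response uses one of these other gains.

Consider an equilibrium. Since $N\eta a_j\le N\beta^2<\gamma^*$, weak users transmit at full power wherever they are active. For $\ell=1,2$, let $A_\ell$ be the sum of $a_j$ over the weak users active on $\ell$, and put $I_\ell=1+\eta A_\ell\le1+\beta^2$.

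At most two other users are active on $\ell$, each with SIR at most $\gamma^*$. The larger of their received powers satisfies $q\le\gamma^*I_\ell+\beta q$, so $q\le\gamma^*\Theta_2I_\ell<H$. These users are below the power limit and therefore reach $\gamma^*$.

The test user has effective gain $H$ on carrier $\ell+2$. If it were inactive on $\ell$, its effective gain there would be $\kappa H/(\rho I_\ell)$, which exceeds $H$ by (8). So it is active on $\ell$. This requires $\kappa H/(\Theta_2I_\ell)\ge H$, that is, $A_\ell\le B$. Since $A_1+A_2\ge2B$, we obtain $A_1=A_2=B$.

Conversely, given a partition, split the weak users accordingly at full power. Put each fixed and test user on its carrier $\ell\in\{1,2\}$ at SIR $\gamma^*$. Their powers obey the limit, and the test users prefer $\ell$ because $\kappa>\Theta_2(1+\eta B)$. Carriers 1 and 2 have equal total received power, so each weak user sees less interference on its own carrier than on the other. This is an equilibrium. $\Box$

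## VI. The Distributed Best-Response Algorithm

In the algorithm of [3], users $1,\dots,K$ play best responses in cyclic order. On the basis of simulations, it was reported there to converge when an equilibrium exists, and the statement also appears in [4] and [5]. It does not hold in general.

**Proposition 7**: Let $K=D=3$ and $N\ge2\gamma^*$, with no power limit. There is a nonempty open set of gains for which an equilibrium exists but cyclic best-response iteration, started from zero powers, does not converge.

*Proof*: Normalize $\sigma^2=1$ and put $\tau=1+\beta+\beta^2+\beta^3$. Require

$$
h_{12},h_{13}<\frac{h_{11}}2,\qquad h_{23}<\frac{h_{22}}2,\qquad
\frac1{1-\beta^2}<\frac{h_{21}}{h_{22}}<\rho,
$$

$$
\rho<\frac{h_{31}}{h_{33}}<\tau,\qquad 1<\frac{h_{32}}{h_{33}}<\rho .
$$

These conditions can be met because $\rho(1-\beta^2)>1$ for $0<\beta\le1/2$.

Put users 1 and 2 on carrier 1 and user 3 on carrier 2. User 1 has effective gain $(1-\beta)h_{11}>\max\{h_{12},h_{13}\}$. For user 2 we have $(1-\beta)h_{21}>h_{22}/\rho>h_{23}$. For user 3 we have $h_{32}>h_{33}>h_{31}/(\rho\Theta_2)$, since $\tau<\Theta_2$. This assignment is an equilibrium.

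Now run the iteration. A user that sees interference $I$ on its chosen carrier adds $\beta I$ to the interference that the others see there.

- In round 1, user 1 takes carrier 1. User 2 sees interference $(\rho,1,1)$ on the three carriers and takes carrier 2. User 3 sees $(\rho,\rho,1)$ and takes carrier 1.
- In round 2, user 1 sees $1+\beta\rho<2$ on carrier 1. It stays there, and its contribution rises to $\beta(1+\beta\rho)=\tau-1$. User 2 sees at least $\rho$ on carrier 1 and stays on carrier 2. User 3 sees $(\tau,\rho,1)$ and moves to carrier 3.
- In round 3, user 1 is alone on carrier 1, and its contribution returns to $\beta$. User 2 stays. User 3 again sees $(\rho,\rho,1)$ and returns to carrier 1.

The powers after round 3 equal those after round 1 and differ from those after round 2. The iteration therefore cycles with period two. $\Box$

Since this set of gains is open, the failure has positive probability under independent Rayleigh fading.

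## VII. Conclusion

For the multi-carrier energy-efficiency game with matched filters and unlimited power, the loads of a single-carrier equilibrium are determined by their parities. This reduces the existence test from $D^K$ assignments to $2^{D-1}$ polynomial-time auctions, for any number of users and any processing gain. The base 2 is optimal for the number of equilibrium load vectors and, under SETH, for the time needed to decide existence. The problem becomes NP-complete once the processing gain exceeds the target SIR, and a power limit makes it NP-hard with four carriers. Best-response iteration can miss an equilibrium that exists, whereas the auction procedure always finds one when a single-carrier equilibrium exists. The exact maximum number of equilibrium load vectors remains open, within a factor $O(\sqrt D)$.
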